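# A Short Proof of Consensus and Initial-State Privacy for Second-order Systems under Ideal Paillier Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Zamani and Chen proposed an encrypted consensus algorithm for second-order agents on a connected undirected graph. Their main theorem states that, for suitable gains and slightly randomized weights, the agents reach consensus, and that the initial state of an agent with several neighbors cannot be learned by them. This paper gives a short, self-contained proof. Consensus follows from one identity for an explicit sum of three quadratic terms. Privacy follows by shifting two adjacent trajectories in opposite directions for two steps. As in the original analysis, encryption is ideal, arithmetic is exact, and privacy means that exact recovery is impossible. The shift requires one non-colluding neighbor and an initial state outside finitely many hyperplanes. We show that full collusion, and some degenerate initial states, do defeat the algorithm.

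## 1 Introduction

Agents in a consensus network must exchange data, and these data can expose their initial states. One remedy is to mask the messages with noise [2]. Another is to compute on ciphertexts. For first-order agents, Ruan, Ahmad and Wang [3] combined Paillier encryption [4] with coupling weights that are products of two secret factors, one held at each end of a link.

Fang, Zamani and Chen [1] carried this design over to second-order agents. Their main result, [1, Theorem 3], asserts both consensus and privacy. The consensus proof imports the eigenvalue criterion of Xie and Wang [5], passes to a Jordan form, solves a Lyapunov inequality abstractly, and perturbs it. The privacy proof notes that a curious agent has more unknowns than equations. That count is not conclusive, because it also holds at every finite time for an agent with a single neighbor, whose state is nevertheless exposed in the limit. A sequel on directed graphs [6] again uses the eigenvalue criterion, Jordan forms and counting. We know of no other proof of the theorem.

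This paper makes two contributions.

The first is a direct proof of consensus. After a half-step change of the position variable, the closed loop is exactly the midpoint rule for a damped oscillator. The gain conditions of [1] say precisely that its mass and damping are positive. A single energy computation then treats time-varying weights, with no fixed-weight lemma, root location, Jordan form or converse Lyapunov theorem. It also gives an explicit admissible range for the weights. The two devices involved are classical: the midpoint rule respects quadratic identities (see [7]), and a mixed position-velocity term makes an oscillator's energy strictly decreasing.

The second is a short construction that replaces the count of unknowns. Its idea is due to Ruan, Gao and Wang [8, Theorem 3], the closest earlier work on this part. For first-order agents, they move two initial values in opposite directions and compensate with unrestricted weights at the first step. Here the weights are confined to small intervals and the state has two components. We therefore shift two position trajectories slightly and recover the factors by division. This excludes exact recovery under the restrictions stated in the abstract. It does not exclude approximate estimation.

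Section 2 fixes the notation and the encryption model. Section 3 proves the results, numbered as in [1]. The main theorem, Theorem 3, depends only on Theorem 1. Section 4 works through an example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Graph Theory

The network is a connected undirected graph on $N\ge2$ agents. Symmetric weights $a_{ij}$ define a symmetric Laplacian $L$ by
$$(Lz)_i=\sum_j a_{ij}(z_i-z_j),\qquad z^{\mathsf T}Lz=\sum_{i<j}a_{ij}(z_i-z_j)^2 .$$
It annihilates constant vectors and maps $W=\{z\in\mathbf R^N:\sum_i z_i=0\}$ into itself.

Fix nominal weights $a^*_{ij}$, positive on links and zero elsewhere. These are written $a^{(0)}_{ij}$ in [1]. By connectivity, their Laplacian $L_*$ is positive definite on $W$. Its extreme eigenvalues on $W$ are denoted $\mu_{\min}$ and $\mu_{\max}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

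### 2.2 Paillier Encryption

Let $\mathcal E_i$ denote encryption under the public key of agent $i$. Anyone can add encrypted messages and scale them, since
$$\mathcal E_i(m_1)\,\mathcal E_i(m_2)=\mathcal E_i(m_1+m_2),\qquad \mathcal E_i(m_1)^n=\mathcal E_i(nm_1).$$
We use the idealization underlying the analyses in [1] and [8]. Messages are exact real numbers. A ciphertext reveals only its plaintext to the owner of the key, and nothing to anyone else. All agents follow the protocol.

## 3 Main Results

### 3.1 Second-order Systems

For a sequence $z^{(k)}$, write
$$\Delta z=z^{(k+1)}-z^{(k)},\qquad \bar z=\tfrac12\big(z^{(k+1)}+z^{(k)}\big).$$
The time index is omitted when possible. For a constant symmetric matrix $Q$,
$$\Delta(z^{\mathsf T}Qz)=2\,\bar z^{\mathsf T}Q\,\Delta z. \tag{1}$$

Agent $i$ has position $p_i$ and velocity $v_i$. With $y_i=\gamma_1p_i+\gamma_2v_i$, the dynamics and control law of [1] are
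$$\Delta p_i=v_i,\qquad \Delta v_i=u_i=\sum_j u_{ij}, \tag{2}$$
$$u_{ij}=a^{(k)}_{ij}(y_j-y_i). \tag{3}$$
Thus $u=-L_ky$, where $L_k$ is the Laplacian at time $k$. The gain conditions of [1] are
$$\gamma_2>\gamma_1>0,\qquad (2\gamma_2-\gamma_1)\,\mu_{\max}<4. \tag{4}$$

**Definition 1.** The agents reach *consensus* if $p_i-p_j\to0$ and $v_i-v_j\to0$ as $k\to\infty$, for all $i,j$.

**Theorem 1.** *Assume (4). There is $\delta_A>0$ such that (2)–(3) reaches consensus from every initial state, for every sequence of symmetric weights with $|a^{(k)}_{ij}-a^*_{ij}|<\delta_A$ for all $i,j,k$.*

*Proof:* The inputs sum to zero and depend only on differences of states. Subtracting the network averages from $p$ and $v$ therefore preserves the equations. So assume $p,v\in W$, and regard all matrices as operators on $W$. Put
$$b=\frac{\gamma_2-\gamma_1}{\gamma_1},\qquad c=\frac{2\gamma_2-\gamma_1}{4},\qquad M_*=\frac{L_*^{-1}-cI}{\gamma_1},\qquad M_k=\frac{L_k^{-1}-cI}{\gamma_1}.$$
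By (4), $b>0$ and $M_*\succ0$. Choose $m>0$ with $M_*\succ mI$, and choose $0<\varepsilon<b\sqrt m$. Since inversion is continuous, for small $\delta_A$ every $L_k$ is invertible and
$$M_k\succeq mI,\qquad \|M_k-M_*\|\le\varepsilon. \tag{5}$$

Let $q=p+v/2$. By (2),
$$\Delta q=\bar v=v+u/2,\qquad \bar q=p+v+u/4 .$$
Hence $\gamma_1(\bar q+b\bar v)=y+cu$. Substituting $y=-L_k^{-1}u$ gives the oscillator equation
$$M_ku+b\bar v+\bar q=0. \tag{6}$$

Now take
$$V=|q|^2+|q+bv|^2+2v^{\mathsf T}M_*v\ \ge 0 .$$
Using (1), then (6), and then (5) with $2\sqrt m\,|\bar v||u|\le|\bar v|^2+m|u|^2$, we obtain
$$
\begin{aligned}
\tfrac12\Delta V&=\bar q^{\mathsf T}\bar v+(\bar q+b\bar v)^{\mathsf T}(\bar v+bu)+2\bar v^{\mathsf T}M_*u\\
&=-b|\bar v|^2-b\,u^{\mathsf T}M_ku+2\bar v^{\mathsf T}(M_*-M_k)u\\
&\le-\big(b-\varepsilon/\sqrt m\big)\big(|\bar v|^2+m|u|^2\big).
\end{aligned} \tag{7}
$$
Since $V\ge0$, summing over $k$ shows that $\bar v\to0$ and $u\to0$. Then $\bar q\to0$ by (5) and (6). Hence $v=\bar v-u/2\to0$ and $p=\bar q-v-u/4\to0$. ∎

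**Remark 1.** The range can be made explicit. If $|a_{ij}^{(k)}-a^*_{ij}|\le\rho\,a^*_{ij}$ with $0<\rho<1$, then $(1-\rho)L_*\preceq L_k\preceq(1+\rho)L_*$. Inverting these inequalities gives (5) with
$$m=\frac1{\gamma_1}\Big(\frac1{(1+\rho)\mu_{\max}}-c\Big),\qquad \varepsilon=\frac{\rho}{\gamma_1(1-\rho)\mu_{\min}} .$$
Any $\rho$ for which $m>0$ and $\varepsilon<b\sqrt m$ is therefore admissible.

### 3.2 Privacy-preserving Consensus in Undirected Networks

Let Alice ($A$) be a neighbor of Bob ($B$) who wants to find his initial state.

#### 3.2.1 Disclosure under Public Weights

The next result explains why the weights should be hidden.

**Theorem 2.** *Let $\gamma_2>\gamma_1>0$ and $r=\gamma_2/(\gamma_2-\gamma_1)$. Suppose that $|p_B^{(K)}-p_A^{(K)}|\le\delta$, and that Alice knows her own states, $u_{AB}^{(k)}$ and $a_{AB}^{(k)}>0$ for $0\le k\le K$. Then she can estimate $p_B^{(0)}$ within $r^K\delta$ and $v_B^{(0)}$ within $(\gamma_1/\gamma_2)r^K\delta$.*

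*Proof:* Let $e=p_B-p_A$. Alice knows
$$s^{(k)}=u^{(k)}_{AB}/a^{(k)}_{AB}=\gamma_2e^{(k+1)}-(\gamma_2-\gamma_1)e^{(k)} .$$
She runs this recursion backward from the guess $e^{(K)}=0$. Each step multiplies her error by $r$, which gives the first bound. Solving $s^{(0)}=\gamma_1e^{(0)}+\gamma_2(v_B^{(0)}-v_A^{(0)})$ for $v_B^{(0)}$ gives the second. ∎

#### 3.2.2 Information Exchange with Secret Weights

Take $\delta_A$ as in Theorem 1 and smaller than every nominal link weight. Each link has its own open interval
$$I_{ij}=\Big(\sqrt{a^*_{ij}-\delta_A},\ \sqrt{a^*_{ij}+\delta_A}\Big),$$
from which each of its two ends draws a factor.

**Algorithm 1** ([1, Algorithm 2]). At each time $k\ge0$, for each ordered pair of neighbors $(i,j)$:

1. Agent $i$ draws a secret factor $\alpha_{ij}\in I_{ij}$.
2. Agent $i$ sends $\mathcal E_i(-p_i)$ and $\mathcal E_i(-v_i)$ to $j$.
3. Agent $j$ computes $\mathcal E_i\big(\alpha_{ji}(y_j-y_i)\big)$ homomorphically and returns it.
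4. Agent $i$ decrypts the reply and multiplies it by $\alpha_{ij}$ to obtain $u_{ij}$.

**Definition 2.** An *execution* consists of an initial state of the network and a choice of all factors in their intervals. The *view* of a set $S$ of agents consists of $p_i,v_i,\alpha_{ij},u_{ij}$ for all $i\in S$, all neighbors $j$ of $i$, and all times. The set $S$ *can learn* a quantity if that quantity is a function of its view.

The view determines every reply that $S$ decrypts. The graph, the gains and the intervals are public.

**Theorem 3.** *Assume (4), and let all agents run Algorithm 1 in the model of Section 2.2, with $\delta_A$ as above.*

*(a) Every execution reaches consensus.*

*(b) If Bob has more than one neighbor, then none of them, acting alone, can learn $p_B^{(0)}$ or $v_B^{(0)}$.*

*(c) More precisely, let Carol ($C$) be a neighbor of Bob, and let $S$ be any set of agents containing neither of them. Call an execution regular if $y_i^{(k)}\ne y_j^{(k)}$ for $k=0,1$ on every link touching Bob or Carol. For any choice of factors, all initial states outside finitely many hyperplanes give regular executions. Given a regular execution, every point sufficiently close to $(p_B^{(0)},v_B^{(0)})$ is Bob's initial state in some execution that gives $S$ the same view.*

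*Proof:* (a) The algorithm implements (3) with the symmetric weights $a_{ij}=\alpha_{ij}\alpha_{ji}$. These differ from $a^*_{ij}$ by less than $\delta_A$, so Theorem 1 applies.

(c) Start from a regular execution, and let $h$ be a real sequence with $h^{(k)}=0$ for $k\ge2$. Set
$$
\begin{aligned}
(\tilde p_B,\tilde v_B)&=(p_B+h,\ v_B+\Delta h),\\
(\tilde p_C,\tilde v_C)&=(p_C-h,\ v_C-\Delta h),\\
\tilde u_{BC}=-\tilde u_{CB}&=u_{BC}+\Delta^2h ,
\end{aligned} \tag{8}
$$
and keep all other states and all other $u_{ij}$. The new sequences satisfy (2).

It remains to satisfy (3). The old factors still work for $k\ge2$, and on links touching neither Bob nor Carol, because nothing has changed there. On each remaining link, for $k=0,1$, pick an end $i\in\{B,C\}$, keep $\alpha_{ji}$, and set
$$\tilde\alpha_{ij}=\frac{\tilde u_{ij}}{\alpha_{ji}\,(\tilde y_j-\tilde y_i)} . \tag{9}$$
By regularity, each of these finitely many expressions is continuous at $h=0$, where it equals $\alpha_{ij}$. So for small $h$ they all lie in their open intervals, and we have an execution. No entry of the view of $S$ has changed. Bob's initial state has moved by $(h^{(0)},h^{(1)}-h^{(0)})$, which is an arbitrary small vector.

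For fixed factors, each $y_i^{(k)}-y_j^{(k)}$ is a linear function of the initial state. It is clearly nonzero for $k=0$. It is also nonzero for $k=1$, because initial states with $y^{(0)}=0$ give $y^{(1)}=\gamma_1v^{(0)}$ with $v^{(0)}$ arbitrary. Hence regularity fails only on finitely many hyperplanes.

(b) Apply (c) with $S=\{A\}$ and with Carol another neighbor of Bob. ∎

This completes the proof of the main theorem. The rest of the section examines its scope. First, the same shift shows that knowing the distribution of the factors does not permit exact recovery either.

**Corollary 1.** *In the setting of Theorem 3(c), let the factors be independent and uniform, and let $g$ be a Borel function of the view of $S$. For Lebesgue-almost every initial state of the network, the event $g=p_B^{(0)}$ has probability zero. The same holds for $v_B^{(0)}$.*

*Proof:* Let $x$ be the initial state, $\alpha$ the finite vector of factors reset in (9), and $f$ the vector of the corresponding $u_{ij}^{(k)}$. Fix all other factors. Then $(x,f)$ determines the trajectory. On regular executions, $\alpha$ is a smooth function of $(x,f)$, by division as in (9).

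In the coordinates $(x,f)$, the shift (8) is a translation that preserves the view. Choose $h$ so that it changes the target quantity. On each line in this direction, $g$ is correct for at most one regular execution. By Fubini's theorem, these successes form a null set in $(x,f)$. They also form a null set in $(x,\alpha)$, since smooth maps between spaces of equal dimension preserve null sets. The irregular executions are null by Theorem 3(c). Integrating over the fixed factors and applying Fubini's theorem again finishes the proof. ∎

**Remark 2.** The statement in [1] mentions neither collusion nor exceptional states, but both must be excluded.

(i) Suppose that all of Bob's neighbors pool their views. They know $u_B=-\sum_ju_{jB}$ at all times, and hence they know $\sigma^{(k)}=p_B^{(k)}-p_B^{(0)}-kv_B^{(0)}$. By consensus,
$$p_A^{(k)}-\sigma^{(k)}=p_B^{(0)}+kv_B^{(0)}+o(1),$$
which determines both initial values. This leak is observed in [1] for a sole neighbor; see [9] for the corresponding obstruction in average consensus.

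(ii) Suppose that three agents on a triangle start in the same state. Alice then sees $u_{AB}=u_{AC}=0$ at all times. In any execution with this view, $y^{(0)}$ and $y^{(1)}$ are constant vectors and $u^{(0)}=0$. Then $\gamma_1v^{(0)}=y^{(1)}-y^{(0)}$ is a constant vector, and so is $p^{(0)}$. In this execution, Alice deduces that Bob's initial state equals her own.

**Remark 3.** In [1], one symbol denotes both the nominal weights and the weights at time $0$. If this is read as fixing the time-$0$ weights at their public values, Alice obtains $y_B^{(0)}$. Parts (a) and (b) of Theorem 3 remain true under this reading.

Indeed, put $\theta=\gamma_1/\gamma_2$ and use (8) with
$$(h^{(0)},h^{(1)},h^{(2)})=t\,(1,\ 1-\theta,\ 1-2\theta),\qquad h^{(k)}=0\ \text{ for } k\ge3 .$$
This moves Bob's initial state by $t(1,-\theta)$ and changes neither $y^{(0)}$ nor any $u_{ij}^{(0)}$. So (9) is needed only at $k=1,2$. Its denominators at $t=0$ are nonzero for almost all initial states and factors, because they are nonzero polynomials in these variables. For $k=2$, this follows because $y^{(0)}=0$ gives $y^{(2)}=\gamma_1(2I-\gamma_2L_1)v^{(0)}$.

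## 4 Numerical Example

Consider the network simulated in [1]. It has agents $A,B,C,D$ and links $AB,AC,BC,CD$ of nominal weight $0.1$. The gains are $\gamma_1=0.3$ and $\gamma_2=0.6$, and the initial state is
$$p^{(0)}=(20,30,50,90),\qquad v^{(0)}=(30,-20,10,-40).$$

Here $\mu_{\min}=0.1$, $\mu_{\max}=0.4$, $b=1$ and $c=0.225$. With $\rho=0.07$, Remark 1 gives $\varepsilon<2.51$ and $b\sqrt m>2.65$. Thus Algorithm 1 reaches consensus with $\delta_A=0.007$.

Suppose that all factors at time $0$ equal $\sqrt{0.1}$, and apply (8) with $h^{(0)}=0.05$ and $h^{(1)}=0$. Bob now starts at $(30.05,-20.05)$ and Carol at $(49.95,10.05)$. Table 1 lists the effect at time $0$.

| Link $ij$ | $u_{ij}$ | $\tilde u_{ij}$ | $\tilde y_j-\tilde y_i$ | New weight (rounded) |
|---|---|---|---|---|
| $AB$ | $-2.7$ | $-2.7$ | $-27.015$ | $0.09994$ |
| $AC$ | $-0.3$ | $-0.3$ | $-2.985$ | $0.10050$ |
| $BC$ | $2.4$ | $2.45$ | $24.03$ | $0.10196$ |
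| $CD$ | $-1.8$ | $-1.8$ | $-18.015$ | $0.09992$ |

*Table 1. Two executions that agents $A$ and $D$ cannot distinguish.*

Each new weight lies in $(\sqrt{0.0093},\sqrt{0.0107})\approx(0.0964,0.1034)$, so it is obtained by changing one factor held by Bob or Carol. Both executions arrive at
$$p^{(1)}=(50,10,60,50),\qquad v^{(1)}=(27,-14.9,6.1,-38.2),$$
and they coincide from then on.

The shift in this example is small. Some loss of privacy is inherent in the algorithm: since $\alpha_{BA}$ lies in a known narrow interval, Alice can always estimate $y_B-y_A$ with a small relative error.

## 5 Conclusion

The main theorem of [1] follows from the energy identity (7) and the shift (8). On a connected undirected graph, under the original gain conditions, the identity gives consensus for all weight sequences in an explicit range. Under ideal encryption, the shift rules out exact recovery of an agent's initial state, for almost all initial states of the network, whenever one of its neighbors stays outside the curious coalition. Leakage caused by a finite-precision implementation lies outside this analysis.
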